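# The Exponent π/arccos θ in the Complexity of Viscosity-Regularized Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity regularization adds $I-f$ to the operator of a variational inequality, where $f$ is a $\theta$-contraction, $0<\theta<1$. For a quasimonotone operator $\varphi$, the regularized problem may have no Minty solution. We show that the cost of solving it is governed by the exponent $\kappa=\pi/\arccos\theta$. If $\varphi$ is $L$-Lipschitz and the data are bounded and normalized, our procedure finds an $\varepsilon$-solution in dimension $d\le\infty$ with $\min\{d,L\}L^{\kappa}$ evaluations of $\varphi$, up to a power of $\log(L/\varepsilon)$. Conversely, for every $\kappa'<\kappa$, large $L$ and $\varepsilon\le1/L$, every randomized algorithm needs $L^{\kappa'}$ evaluations, already in dimension $O(\log L)$. Thus the exponent is sharp in polylogarithmic dimension, and is determined within one in infinite dimension. The lower bound also holds for pseudomonotone operators evaluated with an arbitrarily small absolute error.

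2020 *Mathematics Subject Classification.* 47J20; 47J25; 65K15; 68Q17.

*Keywords.* Quasimonotone variational inequality, Viscosity approximation, Oracle complexity, Fractional difference.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\to H$, we write $Sol(C,F)$ for the set of $x\in C$ satisfying

$$\langle F(x),u-x\rangle\ge0,\quad\forall u\in C. \tag{1}$$

The viscosity method [12, 14] selects a solution of (1) by adding $\lambda(I-f)$ to $F$, where $f$ is a contraction, and letting $\lambda\to0$. After division by $\lambda$, the regularized problem is to

$$\text{find } x\in Sol(C,\varphi+I-f), \tag{2}$$

where the Lipschitz constant $L$ of $\varphi$ is of order $1/\lambda$.

Much work has gone into relaxing monotonicity in (1). Vuong [17] treated weakly continuous pseudomonotone operators. Yin and Pitea [19] obtained strong convergence of a viscosity procedure under a weaker continuity hypothesis. Methods which cover quasimonotone operators are given in [11, 18]. All these arguments use a *Minty solution*, that is, a point $x\in C$ with $\langle F(u),u-x\rangle\ge0$ for all $u\in C$. When such a point exists, Anagnostides, Farina, Sandholm and Zhang [1] solve Lipschitz problems in $\mathbb R^d$ in time polynomial in $d$ and $\log(L/\varepsilon)$.

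These results do not apply to (2), because regularization can destroy generalized monotonicity (see [15]). For example, take $C=[0,1]$, $f=0$ and $\varphi(x)=-x-\frac1{10}\cos3\pi x$. Then $\varphi$ is negative, hence pseudomonotone, but (2) has three solutions and no Minty solution. Existence of resolvents beyond monotonicity is studied in [3]. For general Lipschitz operators, the cost of computing a solution is exponential in the dimension [9].

We ask how many evaluations of $\varphi$ are needed to solve (2). If $f$ has contraction constant $\theta\in(0,1)$, the answer is governed by

$$\kappa=\frac{\pi}{\arccos\theta}. \tag{3}$$

For bounded, normalized data and Lipschitz quasimonotone $\varphi$, Theorem 3.2 gives the upper bound $\min\{d,L\}L^\kappa$, up to logarithmic factors. It assumes neither a Minty solution nor any form of weak continuity. Theorem 3.6 shows that no exponent below $\kappa$ is possible at accuracy $1/L$, even in dimension $O(\log L)$. So the contraction constant controls the *degree* of the complexity: $\kappa=3$ for $\theta=1/2$, $\kappa=4$ for $\theta=1/\sqrt2$, and $\kappa\to\infty$ as $\theta\to1$.

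The reason is geometric. A connected branch of regularized solutions is linearly ordered, and a fractional difference inequality limits how many separated points it can contain. A Weierstrass curve attains the limiting exponent.

## 2. Preliminaries

An operator $\varphi:C\to H$ is called

- *quasimonotone* if $\langle\varphi(x),y-x\rangle>0$ implies $\langle\varphi(y),y-x\rangle\ge0$;
- *pseudomonotone* if $\langle\varphi(x),y-x\rangle>0$ implies $\langle\varphi(y),y-x\rangle>0$.

The second condition is the contrapositive form of the usual definition. The *gap* of $F$ at $x\in C$ is

$$G_F(x)=\sup_{u\in C}\langle F(x),x-u\rangle,$$

and $x$ is an *$\varepsilon$-solution* if $G_F(x)\le\varepsilon$.

Fix $\theta\in(0,1)$ and a $\theta$-contraction $f:C\to H$. Put $B=I-f$ and $\mu=1-\theta$. Then $B$ is $\mu$-strongly monotone and $2$-Lipschitz. Unless stated otherwise, constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\theta$.

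**Lemma 2.1 ([4]).** *Let $C\subset\mathbb R^d$ be compact and convex, and let $T:[0,2]\times C\to C$ be continuous. Then $\{(t,x):T(t,x)=x\}$ has a connected subset meeting both $\{0\}\times C$ and $\{2\}\times C$.*

**Lemma 2.2 ([8]).** *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

The next lemma records what we need from Tseng's method [16] and the method of centroids.

**Lemma 2.3.** *Let $U$ be closed and convex, with $\operatorname{diam}U\le1$. Let $F=\psi+M$, where $\psi$ is $L$-Lipschitz, $L\ge1$, and $M$ is a known continuous monotone operator. Let $\Lambda\ge L$ bound both $\|F\|$ and the Lipschitz constant of $F$ on $U$. Suppose that $z^*\in Sol(U,F)$ and*

$$\langle F(z),z-z^*\rangle\ge\tfrac\mu2\|z-z^*\|^2,\quad\forall z\in U. \tag{4}$$

*For $0<\xi\le1/2$, the point $z^*$ can be computed within $\xi$ using $O(L\log(\Lambda/\xi))$ evaluations of $\psi$. In dimension $d$, $O(d\log(\Lambda/\xi))$ evaluations also suffice. Evaluation errors up to $c(\xi/\Lambda)^4$ are allowed, where $c=c(\theta)>0$.*

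*Proof.* Given $x\in U$, let $z$ solve the strongly monotone variational inequality on $U$ for $\psi(x)+M+2L(\cdot-x)$. Put $x'=z-(\psi(z)-\psi(x))/(2L)$. Then $\langle x-x',z-z^*\rangle\ge\langle F(z),z-z^*\rangle/(2L)$, and so

$$\|x'-z^*\|^2\le\|x-z^*\|^2-\tfrac34\|x-z\|^2-\tfrac{\mu}{2L}\|z-z^*\|^2\le\left(1-\tfrac\mu{4L}\right)\|x-z^*\|^2.$$

Errors of size $\Delta\le1$ add $O(\Delta/L)$ to the right side. Iterating $x\mapsto proj_U[x']$ proves the first bound.

For the second, work in the affine hull of $U$ and start with $U$. Query the centroid $z$ of the current body, and keep the part where $\langle F(z),z-\cdot\rangle\ge0$, using the computed value of $F(z)$. Put $\xi'=\mu\xi^2/(8\Lambda)$. While $\|z-z^*\|\ge\xi'$, (4) shows that the cut is nontrivial and retains $z^*+\frac{\mu\xi'^2}{8\Lambda}(U-z^*)$. By Lemma 2.2, one of the first $O(d\log(\Lambda/\xi))$ queries is within $\xi'$ of $z^*$. Its gap on $U$ is at most $2\Lambda\xi'$. The query with the least computed gap therefore has gap at most $\mu\xi^2/2$, and (4) puts it within $\xi$ of $z^*$. □

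We call $y_1,\dots,y_N\in C$ a *chain* if $\langle By_i,y_j-y_i\rangle\ge0$ whenever $i<j$. The following inequality produces the exponent (3). Its proof uses a discrete form of the known coercivity of one-sided fractional derivatives (see [7]).

**Lemma 2.4.** *For a chain with $N\ge2$, put $M=\max_j\langle By_N,y_N-y_j\rangle$. Then*

$$\sum_{i=1}^{N-1}\langle By_{i+1},y_{i+1}-y_i\rangle\lesssim MN^{1-2/\kappa}\log N. \tag{5}$$

*Proof.* Let $a=\frac2\kappa\left(1-\frac1{2\log N}\right)$. Since $\cos(\pi/\kappa)=\theta$, we have

$$\delta:=\cos(\pi a/2)-\theta\gtrsim1/\log N.$$

Write $(1-z)^a=\sum_{k\ge1}w_k(1-z^k)$. The coefficients satisfy

$$w_k>0,\qquad w_1=a,\qquad\sum_{k\ge j}w_k=\prod_{m=1}^{j-1}(1-a/m)\le j^{-a}.$$

Set $y_i=y_N$ for integers $i\notin[1,N]$. Define finitely supported sequences $u_i=y_i-y_N$ and $v_i=f(y_i)-f(y_N)$, and let $(Du)_i=\sum_kw_k(u_i-u_{i+k})$. The Fourier symbol of $D$ is $\sigma(\xi)=(1-e^{\mathrm i\xi})^a$, whose argument lies in $[-\pi a/2,\pi a/2]$. Put

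$$[u]^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\sigma|\,\|\hat u\|^2\,d\xi.$$

Expand $|\sigma|=2^{a/2}(1-\cos\xi)^{a/2}$ by the binomial formula as above. Each $\cos^m\xi$ is a convex combination of the functions $\cos k\xi$, so $|\sigma|=\sum_kc_k|1-e^{\mathrm ik\xi}|^2$ with $c_k\ge0$. Hence $[u]^2=\sum_kc_k\sum_i\|u_{i+k}-u_i\|^2$, and therefore $[v]\le\theta[u]$.

Now $\sum_i(Du)_i=0$ and $|\sigma|\ge|1-e^{\mathrm i\xi}|^2/4$. Parseval's identity gives

$$\sum_i\langle By_i,(Du)_i\rangle=\sum_i\langle u_i-v_i,(Du)_i\rangle\ge\delta[u]^2\ge\frac\delta4\sum_i\|y_{i+1}-y_i\|^2.$$

The left side equals $\sum_{i,k}w_k\langle By_i,y_i-y_{i+k}\rangle$. Its terms with $i\ge1$ are nonpositive, and we retain those with $k=1$. Its terms with $i\le0$ total at most $M\sum_{j\le N}j^{-a}$. Consequently,

$$\sum_{i=1}^{N-1}\left(a\langle By_i,y_{i+1}-y_i\rangle+\frac\delta4\|y_{i+1}-y_i\|^2\right)\lesssim MN^{1-2/\kappa}.$$

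Since $B$ is $2$-Lipschitz, (5) follows. □

Nearly extremal chains come from the Weierstrass–Mandelbrot function [2]. Regard $\mathbb C^m$ as a real Hilbert space, and put

$$\vartheta=\arcsin\theta,\qquad\zeta=e^{\mathrm i\vartheta}\cos\vartheta,\qquad\text{so that }|1-\zeta|=\theta.$$

**Lemma 2.5.** *Let $2/\kappa<a<1$. There is $\beta\in(0,1]$ such that, for each $N\ge2$, there are $m\lesssim\log N$ and $y_0,\dots,y_N\in\mathbb C^m$ with $\|y_j\|^2\lesssim N^a$ and*

$$\|y_j-y_i\|^2\asymp(j-i)^a,\qquad\langle\zeta y_i,y_j-y_i\rangle\ge\beta\|y_j-y_i\|^2\qquad(i<j).$$

*The constants depend only on $\theta$ and $a$.*

*Proof.* The function $\omega(s)=e^{-as}(1-\exp(\mathrm ie^s))$ is continuous and decays exponentially at both ends. Its integral is

$$I_a=\int_0^\infty\xi^{-1-a}(1-e^{\mathrm i\xi})\,d\xi=a^{-1}\Gamma(1-a)e^{-\mathrm i\pi a/2}.$$

For small $h$ and large $S$, every Riemann sum of $\omega$ along a progression of step $h$, starting below $-S$ and ending above $S$, is as close to $I_a$ as we wish.

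Let $\xi_k=e^{kh}$, where $k$ runs over the integers with $-S-h-\log N\le kh\le S+h$. Define $y_j=(\sqrt h\,\xi_k^{-a/2}e^{\mathrm ij\xi_k})_k$. The bounds on $m$ and $\|y_j\|$ are immediate. For $n=j-i\in[1,N]$, put $I_{a,n}=h\sum_k\omega(kh+\log n)$. Then

$$\|y_j-y_i\|^2=2n^a\operatorname{Re}I_{a,n},\qquad\langle\zeta y_i,y_j-y_i\rangle=-n^a\operatorname{Re}(\bar\zeta I_{a,n}).$$

We have $\operatorname{Re}I_a>0$. Also $\operatorname{Re}(\bar\zeta I_a)<0$, because $\pi/2<\vartheta+\pi a/2<\pi$. It remains to choose $h$ and $S$ so that all $I_{a,n}$ are close enough to $I_a$. □

## 3. Main results

We work under the following conditions.

(C1): $C$ is nonempty, closed and convex, $\operatorname{diam}C\le1$, and $d=\dim H\le\infty$.

(C2): $f:C\to H$ is a $\theta$-contraction, and $\|Bx\|\le2$ on $C$.

(C3): $\varphi:C\to H$ is quasimonotone and $L$-Lipschitz, and $\|\varphi(x)\|\le L$ on $C$, where $L\ge2$.

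For bounded $C$, the numerical bounds can be arranged by rescaling the space and enlarging $L$. An algorithm knows $C$, $f$, $\theta$, $L$ and the accuracy $\varepsilon\in(0,1]$. We count only its evaluations of $\varphi$.

Choose a small constant $c_1>0$, and then a small constant $c_2>0$, both depending only on $\theta$. Put

$$\eta=c_2(\varepsilon/L)^{12},\qquad J=1+\lceil\log_2(2L/\eta)\rceil.$$

Let $x_0$ be the unique point of $Sol(C,B)$, and put $V(x)=\langle Bx,x-x_0\rangle$. Then $\mu\|x-x_0\|^2\le V(x)\le2$.

**Algorithm 3.1.** *Set $n=0$ and $t=\eta/(2L)$.*

*Step 1. Compute $G_{\varphi+B}(x_n)$. If the computed value is at most $3\varepsilon/4$, output $x_n$. Otherwise set $w=x_n$ and*

$$R=\max\{\varepsilon,\sqrt{V(x_n)}\},\quad\rho=\frac{\sqrt\mu R}{1000L},\quad r=\frac{c_1\rho}J,\quad U=\{z\in C:\|z-x_n\|\le\rho\}.$$

*Step 2. Set $t'=\min\{2t,1\}$ and $s_0=1-t'/t$. For $s\in[s_0,2]$, define*

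$$t(s)=t'\min\{1,2-s\},\qquad\nu_s(z)=r^{-2}\langle Bw,z-w\rangle-s,$$

$$F_s(z)=t(s)\varphi(z)+Bz+\nu_s(z)Bw. \tag{6}$$

*Write $z_s$ for the point of $Sol(U,F_s)$, and $\nu(s)=\nu_s(z_s)$. Whenever $z_s$ is needed, approximate it within $\eta r^2/(100L)$ by Lemma 2.3.*

*Bisect $[s_0,2]$ a sufficiently large constant multiple of $J$ times. Keep the right half if the computed value of $\nu$ at the midpoint is nonnegative, and the left half otherwise. Let $s$ be the final left endpoint and $w^+$ the approximation of $z_s$.*

*Step 3. Set $t:=\max\{t(s),\eta/(2L)\}$. If $s<1$ and $t'<1$, set $w:=w^+$ and return to Step 2. Otherwise set $x_{n+1}=w^+$ and $n:=n+1$, and return to Step 1.*

Each repetition of Step 2 doubles $t$, so this step is executed at most $J$ times for each $n$. Since $r\gtrsim c_1\varepsilon/(LJ)$, the choice of $c_2$ makes $\eta^{1/4}/r^2$ as small as we wish.

**Theorem 3.2.** *Under (C1)–(C3), Algorithm 3.1 outputs an $\varepsilon$-solution of (2) after*

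$$O\!\left(\min\{d,L\}\,L^{\kappa}\log^{3\kappa/2+4}(L/\varepsilon)\right)$$

*evaluations of $\varphi$. This remains true for evaluation errors up to $c(\varepsilon/L)^k$, where $c=c(\theta)>0$ and $k$ is an absolute constant.*

We first prove three lemmas, assuming $d<\infty$. Call $(w,t)$ *admissible* if $w\in C$, $\eta/(2L)\le t\le1$ and $G_{t\varphi+B}(w)\le\eta$. The initial pair is admissible. The first lemma shows that $\varphi$ is almost monotone on $U$.

**Lemma 3.3.** *Suppose that $x_n$ belongs to an admissible pair and is not output in Step 1. Let $w,z\in U$, $\ell=\|z-w\|$, $v\in H$ and $t,\eta'\ge0$. If $\langle t\varphi(w)+v,z-w\rangle\ge-\eta'$, then*

$$\langle t\varphi(z)+v,z-w\rangle\ge-\frac{\ell}{8\rho}|\langle v,z-w\rangle|-2\eta'. \tag{7}$$

*Proof.* There are $u_1,u_2\in C$, within $R/\sqrt\mu$ of $x_n$, such that

$$\langle\varphi(x_n),u_1-u_2\rangle\ge R^2/2.$$

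If $V(x_n)\ge\varepsilon^2$, admissibility allows $u_1=x_0$ and $u_2=x_n$. Otherwise, use $G_\varphi(x_n)\ge G_{\varphi+B}(x_n)-\eta>\varepsilon/2$. Choose $u\in C$ with $\langle\varphi(x_n),x_n-u\rangle\ge\varepsilon/2$, and take $u_1=x_n$ and $u_2=x_n+\varepsilon(u-x_n)$.

Put $e=u_1-u_2$ and $h=2R/\sqrt\mu$. Since $Lh\rho=R^2/500$, we have $g:=\langle\varphi(w),e\rangle\ge R^2/4$. Write $a=\langle\varphi(w),z-w\rangle$ and $b=\langle\varphi(z),z-w\rangle$. We claim that

$$b\ge a-\frac\ell{8\rho}|a|. \tag{8}$$

Suppose not. Since $a-b\le L\ell^2$, we get $|a|\le8L\rho\ell$. Thus $m=(a+b)/2$ satisfies $|m|\le9L\rho\ell$. Define $s\in(-1,1)$ by $s/(1-|s|)=m/g$. Then $|s|h\le\ell$.

If $s\ge0$, put $w'=(1-s)w+su_1$ and $z'=(1-s)z+su_2$. If $s<0$, use $|s|$ and interchange $u_1,u_2$. In both cases $w',z'\in C$, each point has moved by at most $|s|h$, and

$$z'-w'=(1-|s|)(z-w)-se,\qquad\|z'-w'\|\le2\ell.$$

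Lipschitz continuity gives

$$\langle\varphi(w'),z'-w'\rangle\ge(1-|s|)\frac{a-b}2-3L|s|h\ell,$$

$$\langle\varphi(z'),z'-w'\rangle\le-(1-|s|)\frac{a-b}2+3L|s|h\ell.$$

By quasimonotonicity, the right side of the first inequality is nonpositive. Hence

$$a-b\le\frac{24Lh\ell}{R^2}|m|\le\frac\ell{20\rho}\left(|a|+\frac{a-b}2\right).$$

As $\ell\le2\rho$, this gives $a-b\le\ell|a|/(19\rho)$, a contradiction. So (8) holds.

The function $x\mapsto x-\ell|x|/(8\rho)$ is increasing, positively homogeneous and $2$-Lipschitz. Applying it to $ta\ge-\langle v,z-w\rangle-\eta'$ gives (7). □

**Lemma 3.4.** *Step 2 is well defined and uses $O(\min\{d,L\}J^2)$ evaluations. If $s<1$ and $t'=1$, then $w^+$ passes the next stopping test. In every other case, $w^+$ and the updated $t$ form an admissible pair, and*

$$\|w^+-x_n\|\lesssim Jr,\qquad\langle Bx_n,w^+-x_n\rangle\lesssim(Jr)^2. \tag{9}$$

*If $s\ge1$, then also $\langle Bw,w^+-w\rangle\ge r^2/2$.*

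*Proof.* By induction, assume that $(w,t)$ is admissible and $\|w-x_n\|\le\rho/2$. Take any $z_s\in Sol(U,F_s)$; one exists since $U$ is compact. Put

$$\ell=\|z_s-w\|,\qquad p=\langle Bw,z_s-w\rangle,\qquad\tau=t(s)/t\in[0,2].$$

Apply (7) with $v=Bw$. We obtain

$$0\ge\langle F_s(z_s),z_s-w\rangle\ge\mu\ell^2+\frac{p^2}{r^2}-(\tau-1+s)p-\frac{\ell|p|}{4\rho}-4\eta.$$

Since $r/\rho$ is small,

$$\tfrac12\left(\mu\ell^2+p^2/r^2\right)\le(\tau-1+s)p+4\eta. \tag{10}$$

It follows that $|p|\le7r^2$, $\ell\lesssim r$ and $|\nu(s)|\le9$. In particular $\|z_s-x_n\|<\rho$, so $z_s\in Sol(C,F_s)$. Therefore

$$G_{t(s)\varphi+B}(z_s)\le2|\nu(s)|. \tag{11}$$

Next let $z\in U$, $\ell'=\|z-z_s\|$ and $p'=\langle Bw,z-z_s\rangle$. Apply (7) at $z_s$, with $v=Bz_s+\nu(s)Bw$ and $\eta'=0$. For small $c_1$,

$$\langle F_s(z),z-z_s\rangle\ge\mu\ell'^2+\frac{p'^2}{r^2}-\frac{\ell'}{8\rho}\left(10|p'|+2\ell\ell'\right)\ge\frac\mu2\ell'^2.$$

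Thus $z_s$ is unique, and Lemma 2.3 applies with $\psi=t(s)\varphi$ and $\Lambda\lesssim L+r^{-2}$. Taking $z=z_{s'}$ also gives $\|z_s-z_{s'}\|\lesssim L|s-s'|$. Hence $\nu$ is $O(L/r^2)$-Lipschitz.

At $s=2$ we have $t(s)=0$. Testing with $w$ gives $p(p/r^2-1)\le0$, so $\nu(2)\le-1$. At $s=s_0$, the coefficient of $p$ in (10) vanishes, so

$$\nu(s_0)\ge-s_0-\sqrt{8\eta}/r.$$

In particular $\nu(s_0)>0$ when $t'=2t$. After $O(J)$ bisections, therefore, either $|\nu(s)|\le\eta/8$, or

$$t'=1,\qquad s=s_0,\qquad|\nu(s)|\le\sqrt{8\eta}/r.$$

For $0\le t\le1$, the gap $G_{t\varphi+B}$ is $4L$-Lipschitz. If $s<1$ and $t'=1$, (11) therefore gives $G_{\varphi+B}(w^+)\le\varepsilon/2$. In all other cases it gives $G_{t(s)\varphi+B}(w^+)\le\eta/2$. Raising $t(s)$ to $\eta/(2L)$, if necessary, adds at most $\eta/2$. This proves admissibility. The last assertion of the lemma follows from $p=r^2(s+\nu(s))$.

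Finally, every execution has $\|w^+-w\|\lesssim r$ and $\langle Bw,w^+-w\rangle\lesssim r^2$. Summing over at most $J$ executions, and using the Lipschitz continuity of $B$, gives (9) with constants independent of $c_1$. Since $Jr=c_1\rho$, we get $\|w^+-x_n\|\le\rho/2$, which completes the induction. □

Apply Lemma 2.1 to $T(t,x)=proj_C[x-t\varphi(x)-Bx]$ and project the resulting set to $C$. We obtain a connected set

$$\Gamma\subset\bigcup_{0\le t\le2}Sol(C,t\varphi+B)$$

containing $x_0$ and a point $y^\sharp\in Sol(C,2\varphi+B)$. Write $x\prec y$ if $\langle By,y-x\rangle>0$. For $y\in\Gamma$ and $x\in C$,

$$\langle By,y-x\rangle>0\ \Longrightarrow\ \langle\varphi(y),x-y\rangle>0. \tag{12}$$

For distinct $x,y\in\Gamma$, strong monotonicity gives at least one of $x\prec y$ and $y\prec x$. Quasimonotonicity and (12) exclude having both.

The relation is transitive by a classical connectedness argument [6]. Indeed, if $x\prec y\prec z\prec x$, then $\{u\in\Gamma:y\prec u\text{ and }u\prec x\}$ is open and closed in $\Gamma$, contains $z$, and omits $x$.

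Thus $\Gamma$ is linearly ordered, and every nondecreasing finite sequence in it is a chain. Replacing $\Gamma$ by its image under the continuous map $y\mapsto\min\{y,y^\sharp\}$, we may assume that $y^\sharp$ is its last point.

**Lemma 3.5.** *The point of every admissible pair in Lemma 3.4 lies within $\sqrt{\eta/\mu}$ of a point of $\Gamma$.*

*Proof.* Suppose inductively that $x_n$ is this close to $\tilde x_n\in\Gamma$. Let $(z,t)$ be an admissible pair produced during iteration $n$.

Suppose first that $\Gamma^+=\{y\in\Gamma:\langle By,y-z\rangle>0\}$ is nonempty. It is relatively open and omits $x_0$, so it has a boundary point $y\in\Gamma$. There $\langle By,y-z\rangle=0$. By (12), quasimonotonicity and passage to the limit, $\langle\varphi(z),z-y\rangle\ge0$. Hence

$$\eta\ge\langle t\varphi(z)+Bz,z-y\rangle\ge\mu\|z-y\|^2.$$

If $\Gamma^+$ is empty, then $\alpha=\langle By^\sharp,z-y^\sharp\rangle\ge0$. Since $\tilde x_n\preceq y^\sharp$,

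$$\mu\|y^\sharp-\tilde x_n\|^2\le\langle By^\sharp,z-\tilde x_n\rangle\le\langle B\tilde x_n,z-\tilde x_n\rangle+2\|y^\sharp-\tilde x_n\|\|z-\tilde x_n\|.$$

By (9), $\|y^\sharp-\tilde x_n\|\lesssim Jr$, so $y^\sharp\in U$. Now (7) gives $2\langle\varphi(z),z-y^\sharp\rangle\ge-5\alpha/4$. As $t\le1$,

$$\eta\ge\langle t\varphi(z)+Bz,z-y^\sharp\rangle\ge\mu\|z-y^\sharp\|^2.\qquad\square$$

*Proof of Theorem 3.2.* Let $d<\infty$. Every completed iteration, except possibly the last, ends with $s\ge1$. For such an iteration, let $w_n$ be the last value of $w$. Denote by tildes the nearby points of $\Gamma$ given by Lemma 3.5.

We first check that

$$\alpha:=\langle Bx_n,w_n-x_n\rangle\ge-2\sqrt{\eta/\mu}. \tag{13}$$

We may assume $\alpha<-8\eta$. If $t$ is the parameter of $x_n$, then (7) gives $t\langle\varphi(w_n),w_n-x_n\rangle\ge|\alpha|/2$. The parameter of $w_n$ is at least $2t$. Testing its admissibility with $x_n$ gives $\mu\|w_n-x_n\|^2\le\eta$, which proves (13).

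If $\tilde w_n\prec\tilde x_n$, then (13) yields

$$\mu\|\tilde x_n-\tilde w_n\|^2\le\langle B\tilde x_n,\tilde x_n-\tilde w_n\rangle\lesssim\sqrt\eta.$$

In that case replace $\tilde w_n$ by $\tilde x_n$. In either case $\|\tilde w_n-w_n\|\lesssim\eta^{1/4}$. Lemma 3.4 now gives

$$\tilde x_n\preceq\tilde w_n\prec\tilde x_{n+1},\qquad\langle B\tilde x_{n+1},\tilde x_{n+1}-\tilde w_n\rangle\ge r^2/4. \tag{14}$$

Consider any $N$ of these iterations for which $R$ lies in one interval $[R_0,2R_0]$. Their points $\tilde w_n,\tilde x_{n+1}$ form a chain of length $2N$. By (9) and the identity

$$V(z)=V(x_n)+\langle Bx_n,z-x_n\rangle+\langle Bz-Bx_n,z-x_0\rangle,$$

we have $V\lesssim R_0^2$ on this chain. Since $x_0\in Sol(C,B)$, any two of its points satisfy

$$\langle By,y-z\rangle\le V(y)+2\|y-x_0\|\|z-x_0\|\lesssim R_0^2.$$

Lemma 2.4 and (14) imply

$$N\left(\frac{R_0}{LJ}\right)^2\lesssim R_0^2N^{1-2/\kappa}\log(2N).$$

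Thus $N\lesssim L^\kappa J^{3\kappa/2}$. The values of $R$ are covered by $O(J)$ such intervals, and each iteration costs $O(\min\{d,L\}J^3)$ evaluations. This proves the bound. All accuracies used are bounded below by a constant times a fixed power of $\varepsilon/L$, which gives the assertion about errors.

Now let $d=\infty$. Run the algorithm with the first method of Lemma 2.3 for its prescribed number of steps; this does not require the existence of $z_s$. Consider any finite initial part of the run. Let $E$ be the span of all points that occur, their images under $f$, the returned values of $\varphi$, and one point of $C$ witnessing each failed stopping test.

This part is also a run for the finite-dimensional data $(C\cap E,\,proj_E\varphi,\,proj_Ef)$, which satisfy (C1)–(C3). Its length therefore obeys the bound with the factor $L$. Hence the run stops within that bound, and Step 1 certifies its output. □

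We turn to the lower bound. Hiding a path from an algorithm is an idea from fixed point complexity [9, 10], and Gaussian smoothing of convex functions is a standard tool [5]. Here the path must be hidden while preserving quasimonotonicity.

**Theorem 3.6.** *Let $0<\theta<1$ and $0<\kappa'<\kappa$. For all sufficiently large $L$, there are a set $C$ and an affine map $f$ satisfying (C1) and (C2), in dimension $O_{\theta,\kappa'}(\log L)$, with the following properties.*

*(i) Every randomized algorithm that finds a $(1/L)$-solution of (2) with probability at least $1/2$, for each $\varphi$ satisfying (C3), needs at least $L^{\kappa'}$ exact evaluations in the worst case.*

*(ii) For any $\Delta>0$, the same holds for pseudomonotone $\varphi$ without zeros, if evaluations may have errors of norm at most $\Delta$.*

*Proof.* Choose $a\in(2/\kappa,1)$ with $2/a>\kappa'$. In this proof constants may also depend on $a$. For large $N$, take the points of Lemma 2.5 and put

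$$r=RN^{-a/2},\qquad x_j=ry_j.$$

The small constant $R$ will be fixed in Step 3. Until then, implied constants are independent of it.

**Step 1. An increasing family of convex functions.** Define affine functions $\ell_j$ by

$$\ell_j(x)+\tfrac\beta2\|x\|^2=-\langle\zeta x_j,x-x_j\rangle+\tfrac\beta2\|x-x_j\|^2.$$

Then $\nabla\ell_j=-(\zeta+\beta)x_j$, and $(\ell_j-\ell_i)(x_j)\ge\frac\beta2\|x_j-x_i\|^2$ for $i<j$.

Let $\mathbb P_x$ be the law of $X=x+\sigma rZ$, where $Z$ is a standard Gaussian vector. For $i<j$, let

$$A_{ij}=\left\{(\ell_j-\ell_i)(X)\le\tfrac\beta4\|x_j-x_i\|^2\right\}.$$

The Gaussian tail bound gives $\mathbb P_{x_j}(A_{ij})\le\exp(-c(j-i)^a/\sigma^2)$. Fix $\sigma$ so small that $\sum_{i<j}\mathbb P_{x_j}(A_{ij})\le1/2$ for all $j$ and $N$. Define the smooth, $\beta$-strongly convex functions

$$\Phi_j(x)=\tfrac\beta2\|x\|^2+\frac{jr^2}N+\mathbb E_x\max_{i\le j}\ell_i(X),$$

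and put $S_j=\Phi_j-\Phi_{j-1}\ge r^2/N$ for $j\ge1$. For each fixed $k$, we claim that

$$\|\nabla\Phi_j(x)+\zeta x\|\lesssim_k r,\qquad S_j(x)\gtrsim_k r^2\qquad\text{if }\|x-x_j\|\le kr. \tag{15}$$

The Cauchy–Schwarz inequality for the Gaussian density ratio gives $\mathbb P_x(A)\lesssim_k\mathbb P_{x_j}(A)^{1/2}$ for every event $A$, and the same with $x,x_j$ interchanged. If $i^*$ is the maximizing index, then

$$\nabla\Phi_j(x)+\zeta x=(\zeta+\beta)(x-\mathbb E_xx_{i^*}).$$

For $i<j$, the event $i^*=i$ implies $A_{ij}$. Summing the tail bounds proves the first estimate. The complement of $\bigcup_{i<j}A_{ij}$ has $\mathbb P_x$-probability $\gtrsim_k1$. On it, the function $q_j=(\ell_j-\max_{i<j}\ell_i)_+$ is $\gtrsim r^2$. Since $S_j=r^2/N+\mathbb E_xq_j$, the second estimate follows.

For $\|x\|\lesssim R$, we also have

$$|\Phi_j|\lesssim R^2,\quad\|\nabla\Phi_j\|\lesssim R,\quad\|\nabla^2\Phi_j\|\lesssim\frac1r,\quad\|\nabla S_j\|\lesssim\frac{\sqrt{\log N}}rS_j. \tag{16}$$

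The first three follow from $\|\nabla\ell_i\|\lesssim R$, $r\sqrt{\log N}\lesssim R$ and differentiation of the Gaussian density. For the last, let $e$ be a unit vector. Then

$$\partial_eS_j=(\sigma r)^{-1}\mathbb E_x[q_j\langle Z,e\rangle].$$

Since $0\le q_j\le|\ell_j-\ell_{j-1}|$, its $L^2$ norm is $\lesssim rR=r^2N^{a/2}$. Split the expectation at $|\langle Z,e\rangle|=4\sqrt{\log N}$. The central part is at most $4\sqrt{\log N}\,S_j$ in absolute value. By Cauchy–Schwarz, the tail is $\lesssim r^2/N\le S_j$.

**Step 2. Hidden labels.** For a family indexed by $j=0,\dots,N$, use a real subscript $t\in[0,N]$ for its piecewise linear interpolation. Let $x^*(t)$ be the zero of the strongly monotone map $\nabla\Phi_t+\zeta I$. By (15), there is a constant $K$ such that

$$\|x^*(t)-x_j\|\le(K-1)r\qquad\text{whenever }|t-j|\le1. \tag{17}$$

In $\mathbb R^{m'}$, with $m'\lesssim\log N$, choose $N^3$ unit vectors at mutual distance at least one. Introduce a variable $w\in\mathbb R^{m'}\times\mathbb R^{m'}$. Let $\Pi_j$ project onto the first factor for even $j$, and onto the second for odd $j$. A *label* $e_j$ is one of the chosen vectors, placed in the range of $\Pi_j$. Fix $e_0$, and choose $e_1,\dots,e_N$ independently and uniformly.

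Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $p=(x,w)$, define

$$W_j(p)=\Phi_j(x)+\tfrac\beta2\|w\|^2-\gamma r\,\chi\!\left(\frac{\|p-(x_j,0)\|}{Kr}\right)\langle e_j,w\rangle.$$

The last term, its gradient and its Hessian are $O(\gamma r^2)$, $O(\gamma r)$ and $O(\gamma)$, respectively. By (15) and (16), a small constant $\gamma\in(0,1)$ ensures that, for $\|p\|\lesssim R$,

$$\nabla^2W_j\succeq\tfrac\beta2I,\qquad W_j-W_{j-1}\ge\tfrac12S_j,\qquad\|\nabla(W_j-W_{j-1})\|\lesssim\frac{\sqrt{\log N}}r(W_j-W_{j-1}). \tag{18}$$

The first three bounds of (16) hold for $W_j$ as well. Put

$$B_0(x,w)=(\zeta x,w),\qquad h=\frac{\gamma r}{1+\beta},\qquad p^*(t)=(x^*(t),he_t).$$

By (17), the relevant cutoffs equal one near $p^*(t)$. Hence

$$\nabla W_t(p^*(t))+B_0p^*(t)=0. \tag{19}$$

Extend the family by $W_t=W_0+t$ for $t<0$ and $W_t=W_N+t-N$ for $t>N$. Extend $p^*$ by its endpoint values. Then (19) holds for every real $t$.

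**Step 3. The operators.** Let $P$ be a closed ball about zero, of radius $R_1\asymp R$, such that $\|p^*(t)\|\le R_1/2$ for all $t$ and all labels. Set

$$C=P\times[-\tfrac14,\tfrac14],\qquad f(x,w,\tau)=((1-\zeta)x,0,-1).$$

Then $B(p,\tau)=(B_0p,1+\tau)$. For small $R$, (C1) and (C2) hold.

Every $z=(p,\tau)\in C$ has a unique *level* $t$, defined by $W_t(p)=\tau+\tau^2/2$. Using this level, put

$$g(z)=(\nabla W_t(p),-(1+\tau)).$$

For every level that occurs, $1+2W_t\ge1/4$ throughout $P$ when $R$ is small. Since $\nabla^2W_t\succeq\beta I/2$ and $\|\nabla W_t\|\lesssim R$, the function $\sqrt{1+2W_t}-1$ is then convex on $P$. Fix such an $R$, small enough also that $\|g\|\le2$ and

$$\tau\le-\tfrac18\Rightarrow t<0,\qquad\tau\ge\tfrac18\Rightarrow t>N. \tag{20}$$

These convex functions increase strictly with $t$, and $g$ is an outer normal to their epigraphs. If $\langle g(z),z'-z\rangle>0$, then $z'$ has a smaller level than $z$. Thus $z$ lies strictly above the graph through $z'$, so $\langle g(z'),z'-z\rangle>0$. Therefore $g$ is pseudomonotone.

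On the layer $j-1\le t\le j$, implicit differentiation gives $\|\nabla t\|\lesssim1/(W_j-W_{j-1})$. By (16) and (18), the derivative of $g$ there is $O(\sqrt{\log N}/r)$. The same bound holds on the two outer layers. Since $g$ is continuous and has finitely many smooth pieces, it is Lipschitz with this bound.

Let $\Sigma_j=\{she_j:1/2\le s\le1\}$, and define

$$T_j(p)=\chi\!\left(\frac{\|x-x_j\|}{Kr}\right)\chi\!\left(\frac{10\operatorname{dist}(\Pi_jw,\Sigma_j)}h\right).$$

Segments $\Sigma_j$ for different values of $e_j$ are at least $h/2$ apart. Thus, for fixed $p$ and $j$, at most one value of $e_j$ makes $T_j(p)>0$.

Let $b(\tau)$ equal $2$ for $\tau\le-3/16$, zero for $|\tau|\le1/8$, and $-2$ for $\tau\ge3/16$, with linear interpolation in between. For $0\le\delta\le1/4$, put

$$M(p,\tau)=\left(2\max_jT_j(p)+b(\tau)\right)_+,\qquad\varphi_\delta=(M+\delta)g.$$

The operator $\varphi_0$ is quasimonotone. For $\delta>0$, the operator $\varphi_\delta$ is pseudomonotone and has no zeros, and $\|\varphi_\delta-\varphi_0\|\le2\delta$. All these operators are bounded by $9$ and have Lipschitz constant $O(N^{a/2}\sqrt{\log N})$. We can therefore satisfy (C3) with

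$$N\asymp\left(L/\sqrt{\log L}\right)^{2/a}. \tag{21}$$

**Step 4. An approximate solution reveals the last label.** Let $z=(p,\tau)$ be a $(1/L)$-solution for $\varphi_\delta+B$, with level $t$. We have

$$(\varphi_\delta+B)(z)=\big((M+\delta)\nabla W_t(p)+B_0p,\ (1+\tau)(1-M-\delta)\big).$$

If $\tau\le-3/16$, then $M\ge2$. If $\tau\ge3/16$, then $M=0$. In either case, testing with $(p,0)$ bounds the gap below by a positive constant. Hence $|\tau|<3/16$ for large $L$. Testing with $(p,\tau\pm1/16)$ gives

$$|1-M-\delta|\lesssim1/L. \tag{22}$$

Consequently, the strongly monotone map $\nabla W_t+B_0$ has gap $O(1/L)$ on $P$ at $p$. By (19), $\|p-p^*(t)\|\lesssim L^{-1/2}$. Thus $p$ is at distance at least $R_1/4$ from the boundary of $P$. The gap bound now gives $\|\nabla W_t(p)+B_0p\|\lesssim1/L$, and so $\|p-p^*(t)\|\lesssim1/L$.

By (21), $h\asymp\sqrt{\log L}/L$. Hence $\|p-p^*(t)\|\le h/10$ for large $L$. It follows that $T_j(p)=1$ for an index $j\in\{0,\dots,N\}$ nearest to $t$. Then (22) forces $b(\tau)<0$, and (20) gives $t>N$. We conclude that

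$$T_N(p)=1. \tag{23}$$

**Step 5. Counting evaluations.** The value $\varphi_0(x,w,\tau)$ involves only labels with $\|x-x_j\|\le2Kr$. By Lemma 2.5, any two such indices differ by at most a constant integer $n_0\ge1$. If all $T_j(p)$ vanish, the value is zero or, by (20), depends only on $e_0$.

Suppose that the $k$-th query satisfies

$$T_j(p)=0\qquad\text{for all }j>(k-1)n_0. \tag{24}$$

Its answer can then be computed from $e_0,\dots,e_{kn_0}$.

Fix the random choices of the algorithm, and treat its output as one more query. Consider a simulated run in which the $k$-th answer is calculated after replacing all labels beyond $kn_0$ by fixed ones, and setting $T_j=0$ for $j>(k-1)n_0$. This answer is correct whenever (24) holds.

In the simulated run, the $k$-th query is independent of the labels beyond $(k-1)n_0$. It therefore violates (24) with probability at most $N\cdot N^{-3}$. With probability at least $1-1/N$, the first $\lfloor N/n_0\rfloor$ queries all satisfy (24). In that event the real and simulated runs agree, and none of these queries satisfies (23).

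Averaging over the random choices shows that, for some labels, an algorithm with fewer than $\lfloor N/n_0\rfloor$ evaluations succeeds with probability at most $1/N$. By (21), this proves (i). For (ii), choose $0<\delta\le\min\{\Delta/2,1/4\}$ and answer queries to $\varphi_\delta$ with $\varphi_0$. □

**Corollary 3.7.** *Fix $\theta\in(0,1)$ and $k\ge1$, and let $\varepsilon=L^{-k}$. Under (C1)–(C3), as $L\to\infty$, the optimal worst-case number of evaluations is*

- *$L^{\kappa+o(1)}$, if $\log^2L\le d\le L^{o(1)}$;*
- *between $L^{\kappa-o(1)}$ and $L^{\kappa+1+o(1)}$, if $d=\infty$.*

*Moreover, no algorithm uses a number of evaluations polynomial in $d$, $L$ and $1/\varepsilon$, uniformly in $\theta$, even when $f$ is affine.*

*Proof.* Embed the examples of Theorem 3.6 in $H$, let $\kappa'\uparrow\kappa$, and apply Theorem 3.2. For the last assertion, use $\kappa\to\infty$ as $\theta\to1$. □

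**Remark 3.8.** The procedures of [12, 19] use the regularizer $A-\sigma f$, with $A$ strongly positive. Suppose that a regularizer is $m$-strongly monotone and $\Lambda$-Lipschitz, with $m<\Lambda$. Multiplying the problem by $m/\Lambda^2$ puts it in the form (2) with $\theta=\sqrt{1-m^2/\Lambda^2}$. On bounded sets, Theorem 3.2 then applies with exponent $\pi/\arcsin(m/\Lambda)$.

**Remark 3.9.** We have not closed the gap of one between the exponents in infinite dimension. Also, Theorem 3.6 makes no assertion about pseudomonotone operators evaluated exactly.
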